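# Ranking the Convex Relaxations of Structured Sparse Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

When data lie in a union of subspaces, a test example can be classified by finding a representation that uses few blocks of a training dictionary. Elhamifar and Vidal proposed two families of convex programs for this task. One penalizes the $\ell_q$ norms of the coefficient blocks, and the other the $\ell_q$ norms of the reconstructed vectors. In this paper, we ask when one of these programs can replace another if the training data and the linear features may be chosen freely. We answer this for every pair of programs. Whenever replacement is impossible, there are subspaces on which one program recovers any prescribed number of blocks, while no data or features let the other recover two. The reason is a rigidity theorem: every norm is, up to scale and a small error, the only one that works on most blocks of some subspace arrangement. We also construct dictionaries on which plain $\ell_1$ minimization recovers a constant fraction of the blocks, while every choice of Euclidean block norms fails on two.

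## 1. Introduction

Sparse representation-based classification (SRC) [16] expresses a test example as a combination of training data with the smallest $\ell_1$ norm. Elhamifar and Vidal [6] observed that a class typically occupies a few blocks of the dictionary, each spanning a subspace. They proposed two families of block-sparse relaxations, $P_{\ell_q/\ell_1}$ and $P'_{\ell_q/\ell_1}$, for arbitrary $q\ge1$ and arbitrarily many samples per block. In their experiments on uncorrupted faces with few training images, $P'_{\ell_2/\ell_1}$ outperformed SRC for three kinds of features. Their later paper [7] suggests a geometric study of the differences between the two families.

**Challenges.** Existing comparisons fix the dictionary or its distribution. Eldar and Mishali [5] give a dictionary on which the $\ell_2/\ell_1$ program recovers a signal that $\ell_1$ misses. Negahban and Wainwright [12] compare inner norms on random designs. Juditsky et al. [10] certify recovery for block norms given in advance, and Traonmilin et al. [14] optimize the regularizer by criteria that do not involve the measurement matrix.

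The closest work is that of van den Berg and Friedlander [15] on dictionaries of the form $A\otimes I$. They separate $\ell_1$ from $\ell_2/\ell_1$ on individual signals, and prove that no sum of norms has a better uniform guarantee than $\ell_1$. For $A\otimes I_2$, the uniform guarantees of $\ell_1$ and $\ell_2/\ell_1$ coincide [8].

In classification, however, the subspaces are intrinsic to the problem, while the samples and features are not. This raises three questions that, to our knowledge, have not been studied.

**C1–** *When can the advantage of one program over another be removed by changing the training data or the features?*

**C2–** *Can the relative position of the subspaces dictate which norm must be used inside each of them?*

**C3–** *How large can the advantage be, relative to the number of blocks?*

**Paper contributions.** We answer C1 by determining the full order among the programs (Theorem 1). Within each family, it is the order of embeddings between $L_p$ spaces. SRC and $P'_{\ell_\infty/\ell_1}$ are at the top, and $P'_{\ell_2/\ell_1}$ is alone at the bottom. We answer C2 by showing that every norm can be forced (Theorem 2). As a consequence, SRC may need arbitrarily many samples per block to match $P'_{\ell_2/\ell_1}$, even on planes and lines. We answer C3 with a gap that is the largest possible up to a constant factor (Theorem 3).

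**Paper organization.** Section 2 reviews the programs and the standard recovery conditions. Section 3 defines the comparison. Section 4 states the results, Section 5 proves them, and Section 6 discusses their scope.

## 2. Recovery via Structured Sparsity

An *arrangement* $\mathcal S=\{S_i\}_{i=1}^n$ is a collection of nonzero subspaces of $\mathbb R^D$ that are *disjoint*, meaning that any two meet only at the origin. A *design* consists of training blocks $B[i]$ with range $S_i$ and an injective feature matrix $\Phi$. The number and lengths of the columns of $B[i]$ are arbitrary, as is the number of rows of $\Phi$. For $1\le q\le\infty$, we abbreviate the programs of [6] as

$$P_q:\ \min\sum_i\|c[i]\|_q,\qquad P'_q:\ \min\sum_i\|\Phi B[i]c[i]\|_q,\qquad\text{both s.t. }\ \Phi y=\Phi Bc .$$

Thus $P_1$ is SRC. In terms of $x_i=B[i]c[i]$, both programs have the form

$$\min\sum_i p_i(x_i)\quad\text{s.t.}\quad x_i\in S_i,\quad\sum_i x_i=y.\tag{1}$$

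The *induced norms* are $p_i(x)=\min\{\|c\|_q:B[i]c=x\}$ for $P_q$, and $p_i(x)=\|\Phi x\|_q$ for $P'_q$.

**Definition 1.** Norms $p_i$ on the $S_i$ are *$k$-exact* if every tuple $(x_i)$ with at most $k$ nonzero entries is the unique solution of (1) for $y=\sum_i x_i$. A program with a given design is $k$-exact if its induced norms are.

A *null tuple* consists of vectors $h_i\in S_i$ with $\sum_i h_i=0$. The following is the standard null space characterization [7, 13, 15] together with its dual. It does not use disjointness.

**Lemma 1.** *The following are equivalent.*

1. *The norms are $k$-exact.*
2. *For every $|T|\le k$ and every nonzero null tuple,*
$$\sum_{i\in T}p_i(h_i)<\sum_{i\notin T}p_i(h_i).\tag{2}$$
3. *There is $\theta\in(0,1)$ such that, for every $|T|\le k$, any functionals $f_i$ of norm at most $1$ on $S_i$, $i\in T$, have a common linear extension $\phi$ whose norm on each remaining $S_i$ is at most $\theta$.*

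*In that case, all norms $\tilde p_i$ with $ap_i\le\tilde p_i\le bp_i$ and $0<a\le b<a/\theta$ are also $k$-exact.*

*Proof.* The triangle inequality gives 2⇒1. Comparing $h_T$ with $-h_{T^c}$ gives 1⇒2.

Under condition 2, compactness gives $\theta\in(0,1)$ such that $\sum_T p_i(h_i)\le\theta\sum_{T^c}p_i(h_i)$ for all null tuples and all $|T|\le k$. The functional $h_{T^c}\mapsto-\sum_T f_i(h_i)$ is therefore well defined, with norm at most $\theta$. By Hahn–Banach, it is given by functionals $f_i$, $i\notin T$, of norm at most $\theta$. The sum $\sum_i f_i(x_i)$ vanishes on null tuples, so it equals $\phi(\sum_i x_i)$ for some $\phi$. This proves 3.

Conversely, applying 3 to norming functionals of the $h_i$ gives the inequality with $\theta$. That inequality implies 2 and the last claim. ∎

Failure of 2-exactness has a direct meaning for classification. Suppose that $x$ is supported on $T$, with $|T|\le2$, and that $x^*\ne x$ is optimal. Then $x^*_{T^c}$ is optimal for $y'=\sum_{i\notin T}x_i^*$, which lies in $\sum_{i\in T}S_i$. If $y'$ were zero, then $x^*_{T^c}=0$, and disjointness would give $x^*=x$. So if $T$ and $T^c$ are two classes, a nonzero example from the first has an optimal representation entirely in the second.

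## 3. Comparison via Recovery Capacity

To separate a program from its design, we give each program the best design available.

**Definition 2.** The *capacity* $\kappa(P,\mathcal S)$ is the largest $k\le n$ for which some design makes $P$ $k$-exact. We write $P\preceq Q$ if $\kappa(P,\mathcal S)\le\kappa(Q,\mathcal S)$ for every arrangement.

Strict convexity and disjointness give $\kappa(P'_2,\mathcal S)\ge1$. At the other extreme, two programs can imitate any norms.

**Lemma 2.** *If $\mathcal S$ admits $k$-exact norms, $k\ge1$, then each of $P_1$ and $P'_\infty$ is $k$-exact for some design.*

*Proof.* For $P_1$, let the columns of $B[i]$ be a fine net of the unit sphere of $p_i$, and apply the last claim of Lemma 1.

For $P'_\infty$, the optimal value of (1) is a norm on $\sum_i S_i$. By 1-exactness, it restricts to $p_i$ on $S_i$. Extend it to $\mathbb R^D$ and let the rows of $\Phi$ be a fine net of its dual sphere. ∎

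## 4. Theoretical Results

Our first result settles every comparison.

**Theorem 1 (Order).** *For $1\le r,q\le\infty$:*

1. *$P_r\preceq P_q$ if and only if $r=q$, $r=2$, $q=1$, or $2\le r\le q$.*
2. *$P'_r\preceq P'_q$ if and only if $r=q$, $r=2$, $q=\infty$, or $q\le r\le2$.*
3. *$P_r\preceq P'_q$ if and only if $q=\infty$.*
4. *$P'_r\preceq P_q$ if and only if $r=2$ or $q=1$.*

*Whenever a relation fails, there is for every $k$ an arrangement on which the left program has capacity at least $k$ and the right program has capacity $1$.*

For example, the programs $P_q$ form a strictly increasing chain for $2\le q\le\infty$, but are pairwise incomparable for $1<q<2$. The separations come from the next result.

**Theorem 2 (Rigidity).** *Let $p_1,\dots,p_n$ be $k$-exact norms on $\mathcal S$, with $k\ge2$, and let $0<\epsilon<1$. There is an arrangement $\mathcal S^\#$, consisting of copies of $\mathcal S$ and additional lines, with the following properties.*

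*(a) It has $k$-exact norms that equal $p_i$ on every copy of $S_i$.*

*(b) For any 2-exact norms on $\mathcal S^\#$, there is $\alpha>0$ such that, in at least a $1-\epsilon$ fraction of the copies, the norm on every $S_i$ lies between $(1-\epsilon)\alpha p_i$ and $(1+\epsilon)\alpha p_i$.*

*(c) If the $p_i$ are induced by $P'_r$, then some design makes $P'_r$ $k$-exact on $\mathcal S^\#$.*

Any norm on a single subspace is $k$-exact for all $k$. Hence every finite-dimensional norm can be forced. Forcing the Euclidean norm shows that the dominance of SRC requires an unlimited number of samples.

**Corollary 1.** *For all $k,m\ge2$, there is an arrangement of planes and lines on which $P'_2$ with $\Phi=I$ is $k$-exact for every choice of training blocks, while no design with at most $m$ samples per block makes $P_1$ 2-exact.*

Finally, a separation can persist when a constant fraction of the blocks is active. Here SRC needs neither redundant nor unnormalized data.

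**Theorem 3 (Linear gap).** *For every $1<q<\infty$, there is $\rho>0$ with the following property. For every $n\ge2/\rho$, there is a dictionary of $2n$ blocks, each consisting of $n^{O(\log n)}$ linearly independent unit vectors, on which $P_1$ is $\lfloor\rho n\rfloor$-exact. The arrangement $\mathcal S$ spanned by its blocks satisfies*

$$\kappa(P_q,\mathcal S)=\kappa(P'_q,\mathcal S)=1.$$

The designs for $P_2$ induce all Euclidean norms on the blocks. The case $q=2$ therefore excludes every weighting and whitening of the $\ell_2/\ell_1$ program.

## 5. Proofs

### 5.1. Forcing a Norm

We prove Theorem 2. The construction bounds the norm of each vector in a net by nearly the average over all net vectors in all copies. Most of these norms must then be almost equal. We use graphs of polynomials as sets with small intersections, as in [4].

**Construction.** Put $\delta=\epsilon/3$. Let $Z$ be a union of finite $\delta$-nets of the unit spheres of the spaces $(S_i,p_i)$. Choose $\gamma\in(0,1)$ with $|Z|(1-\gamma^2)\le\delta^2$. Let $\Delta\ge|Z|^2$ be a sufficiently large prime, and put

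$$\Omega=\mathbb F_\Delta^2,\qquad\mathcal E=\Omega\times Z\times Z\times\mathbb F_\Delta .$$

Assign to the triples $(t,z,z')\in\Omega\times Z\times Z$ distinct polynomials $g_{t,z,z'}$ of degree at most $3$ with zero constant term. This is possible because $\Delta^2|Z|^2\le\Delta^3$. For $e=(t,z,z',b)$, let $G_e\subset\Omega$ be the graph of $g_{t,z,z'}+b$. These graphs have $\Delta$ points each, and any two share at most three. As $b$ varies, they partition $\Omega$.

Let $J_{t,z}$ be the set of the $R=|Z|\Delta$ indices in $\mathcal E$ that begin with $(t,z)$. For $e\in J_{t,z}$, let $\xi_e\in\mathbb R^{\mathcal E}$ be the $e$-th coordinate vector minus the mean of the coordinate vectors indexed by $J_{t,z}$.

We work in $(\mathbb R^D)^\Omega\oplus\mathbb R^{\mathcal E}$, and write $\iota_t$ for the inclusion of the $t$-th copy of $\mathbb R^D$. For $e=(t,z,z',b)$, define

$$v_e=\gamma\,\iota_tz+\xi_e,\qquad w_e=\frac1{\gamma\Delta}\sum_{s\in G_e}\iota_sz'.$$

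The family $\mathcal S^\#$ consists of all $\iota_tS_i$ and, for each $e$, the two lines spanned by $v_e+w_e$ and $v_e-w_e$.

**Proof of (a).** Use $p_i$ on the copies, and give each $v_e\pm w_e$ norm $1$. We verify condition 3 of Lemma 1. Let $\theta$ be its constant for $\mathcal S$. That condition supplies, for each $z\in Z$, a functional $f_z$ with $f_z(z)=1$ and norm at most $1$ on every $S_i$.

To define a functional $\phi$ on the new space, it suffices to give its restrictions $\phi_t$ to the copies and numbers $\sigma_e$ satisfying

$$\frac1R\sum_{e\in J_{t,z}}\sigma_e=\gamma\phi_t(z).\tag{3}$$

Indeed, assigning $\sigma_e$ to the $e$-th coordinate vector then gives $\phi(v_e)=\sigma_e$.

Suppose that functionals of norm at most $1$ are prescribed on at most $k$ blocks. Let $A\subset\Omega$ index the copies involved and $F\subset\mathcal E$ the pairs of lines involved, so $|A|+|F|\le k$. If only one line of a pair is prescribed, prescribe zero on the other. For $e\in F$, this fixes target values $\phi(v_e)=\sigma_e$ and $\phi(w_e)=\tau_e$ in $[-1,1]$.

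For $t\in A$, choose $\phi_t$ by Lemma 1. For $e=(t,z,z',b)\in F$, obtain $G'_e$ from $G_e$ by deleting $A$ and the other graphs indexed by $F$. The sets $G'_e$ are disjoint and have at least $\Delta-3k$ points. For $s\in G'_e$, put $\phi_s=\lambda_ef_{z'}$, where

$$\lambda_e=\frac{\gamma\Delta\tau_e-\sum_{s'\in A\cap G_e}\phi_{s'}(z')}{|G'_e|},\qquad|\lambda_e|\le\frac{\gamma\Delta+k}{\Delta-3k}<1.$$

Set all remaining $\phi_s$ to zero. Then $\phi(w_e)=\tau_e$ for $e\in F$. For $e\notin F$, at most $3k$ points of $G_e$ carry a nonzero functional, so $|\phi(w_e)|\le3k/(\gamma\Delta)$.

On each $J_{t,z}\setminus F$, let $\sigma_e$ be the constant that satisfies (3). Its absolute value is at most $(\gamma R+k)/(R-k)$. The norm of $\phi$ on every unprescribed block is thus at most

$$\max\left\{\theta,\ \frac{\gamma\Delta+k}{\Delta-3k},\ \frac{\gamma R+k}{R-k}+\frac{3k}{\gamma\Delta}\right\}.$$

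For large $\Delta$, this is at most $\theta'=\max\{\theta,(1+\gamma)/2\}<1$, which proves (a). It also shows, by (2), that the members of $\mathcal S^\#$ are disjoint.

**Proof of (b).** Take any 2-exact norms. Let $\pi_t(z)$ be the norm of $\iota_tz$. Let $\alpha$ and $\bar\pi$ be the maximum and the mean of these numbers over $\Omega\times Z$. Let $\omega_e$ be the sum of the norms of $v_e+w_e$ and $v_e-w_e$. We have the linear relations

$$2\gamma R\,\iota_tz=\sum_{e\in J_{t,z}}\big[(v_e+w_e)+(v_e-w_e)\big],\qquad(v_e+w_e)-(v_e-w_e)=\frac2{\gamma\Delta}\sum_{s\in G_e}\iota_sz'.$$

Apply (2) to each, with $T$ consisting of the blocks on its left side. By the partition property of the graphs,

$$2\gamma R\,\pi_t(z)<\sum_{e\in J_{t,z}}\omega_e<\frac2{\gamma\Delta}\sum_{z'\in Z}\sum_{s\in\Omega}\pi_s(z')=\frac{2R}{\gamma}\bar\pi .$$

Hence $\bar\pi>\gamma^2\alpha$. The nonnegative quantity $\sum_z(1-\pi_t(z)/\alpha)$ therefore has mean at most $\delta^2$ over $t$. By Markov's inequality, at least a $1-\delta$ fraction of the copies satisfy $(1-\delta)\alpha\le\pi_t(z)\le\alpha$ for all $z\in Z$.

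In such a copy, the net property bounds the new norm on the unit sphere of each $p_i$. It is at most $\alpha/(1-\delta)$ and at least $\alpha(1-\delta-\delta/(1-\delta))$. Since $\delta=\epsilon/3$, this proves (b).

**Proof of (c).** Lemma 2 covers $r=\infty$. Let $r<\infty$ and $p_i=\|\Phi\,\cdot\|_r$. With independent uniform signs $\eta_t$, the formula

$$\|\Phi^\#(x,\xi)\|_r^r=\mathbb E\Big\|\sum_t\eta_t\Phi x_t\Big\|_r^r+a^r\|\xi\|_r^r$$

is realized by an injective matrix $\Phi^\#$ for any $a>0$, because the expectation is a finite sum. This matrix induces $p_i$ on each copy.

All $\xi_e$ have the same $\ell_r$ norm, and $\gamma<1$. So we can choose $a$ such that $\|\Phi^\#v_e\|_r=1$ for all $e$. Khintchine's inequality gives $\|\Phi^\#w_e\|_r=O(\Delta^{-1/2})$. Thus $\|\Phi^\#(v_e\pm w_e)\|_r\to1$ uniformly as $\Delta\to\infty$. Since $\theta'$ does not depend on $\Delta$, the last claim of Lemma 1 applies. ∎

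**Proof of Corollary 1.** Apply Theorem 2 to the Euclidean plane, with $(1+\epsilon)/(1-\epsilon)<1/\cos(\pi/2m)$, and take the image of $\mathcal S^\#$ under $\Phi^\#$. With at most $m$ samples, the unit ball that $P_1$ induces on a plane is a polygon with at most $2m$ vertices. Its outer and inner radii have ratio at least $1/\cos(\pi/2m)$. By (b), such norms are not 2-exact. ∎

### 5.2. Ordering the Programs

We prove Theorem 1. Write $q^*$ for the conjugate exponent. Write $a\hookrightarrow b$ if $a=b$, $a=2$, $b=\infty$, or $1\le b\le a\le2$. We use two classical facts.

**Embeddings** [2, Chapters 6 and 11]. If $a\hookrightarrow b$, then every $\ell_a^d$ embeds linearly in some $\ell_b^m$ with distortion arbitrarily close to $1$. Otherwise, for large $d$, it embeds in no $\ell_b^m$ with distortion at most $2$.

**Kashin subspaces** [11]. There is $c_0>0$ such that every $\mathbb R^{2d}$ has a $d$-dimensional subspace on which $\|x\|_1\ge c_0\sqrt d\,\|x\|_2$.

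The dual of the norm induced by $P_q$ is $f\mapsto\|B[i]^\top f\|_{q^*}$. So $P_q$ induces exactly those norms whose duals embed isometrically in some $\ell_{q^*}^m$. The conditions in parts 1 and 2 of the theorem read $r^*\hookrightarrow q^*$ and $r\hookrightarrow q$, respectively.

**Sufficiency.** For part 1, re-embed the dual of each block almost isometrically. For part 2, re-embed the feature space. In both cases, Lemma 1 preserves exactness. Lemma 2 gives part 3 and the case $q=1$ of part 4. Choosing each $\Phi B[i]$ with orthonormal columns gives $P'_2\preceq P_2\preceq P_q$. In particular, all capacities are at least $1$.

For necessity, fix $k\ge2$ and use Theorem 2 with $\epsilon=1/3$. Part (b) then determines the norms on some copy up to distortion $2$.

**Necessity in parts 1 and 2.** Start from the single space $\ell_r^d$. Both $P_r$ and $P'_r$ have capacity at least $k$ on $\mathcal S^\#$, by (a) and (c). If $P_q$ is 2-exact, then $\ell_{r^*}^d$ embeds in some $\ell_{q^*}^m$ with distortion at most $2$. If $P'_q$ is 2-exact, the same holds for $\ell_r^d$ and $\ell_q^m$. Taking $d$ large proves both claims.

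**Necessity in part 3.** Let $q<\infty$. Draw $b_1,\dots,b_{2N}$ independently and uniformly from the unit sphere of $\mathbb R^m$, where $N=\lceil e^{\sqrt m}\rceil$. For a unit vector $f$, the mean $\mu=\mathbb E|\langle f,b_1\rangle|^q$ does not depend on $f$ and is at least $m^{-q}$. For large $m$, the following hold together with positive probability.

- All $|\langle b_l,b_{l'}\rangle|$ with $l\ne l'$ are at most $1/(9k)$. Each pair fails with probability at most $2e^{-m/(162k^2)}$.
- For every unit $f$, the averages of $|\langle f,b_l\rangle|^q$ over $l\le N$ and over $l>N$ lie in $[3\mu/4,5\mu/4]$. These averages are $q$-Lipschitz in $f$, so accuracy $\mu/8$ on a $\mu/(8q)$-net suffices. The net has $e^{O(m\log m)}$ points. By Hoeffding's inequality, each fails with probability at most $4e^{-N\mu^2/32}$.

Summing the second property over the rows of any matrix $\Phi$ gives

$$\sum_{l>N}\|\Phi b_l\|_q^q\le\frac53\sum_{l\le N}\|\Phi b_l\|_q^q.\tag{4}$$

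On the lines spanned by the $b_l$, give $b_l$ norm $1$ for $l\le N$ and norm $4$ otherwise. If $\sum_l c_lb_l=0$, the first property gives $|c_l|\le\|c\|_1/(9k)$. Any $k$ lines thus carry at most $4/9$ of the total norm, so these norms are $k$-exact.

The resulting $\mathcal S^\#$ consists of lines, on which $P_r$ induces arbitrary norms. Hence $\kappa(P_r,\mathcal S^\#)\ge k$. If $P'_q$ were 2-exact, some copy would have $\|\Phi b_l\|_q\le4\alpha/3$ for $l\le N$ and $\|\Phi b_l\|_q\ge8\alpha/3$ for $l>N$. This contradicts (4).

**Necessity in part 4.** Let $r\ne2$ and $q>1$. The argument for parts 1 and 2 separates $P'_s$ from $P_q$ whenever $s^*\not\hookrightarrow q^*$. If $r<2$, choose $s\in(r,2)\setminus\{q\}$ and use $P'_s\preceq P'_r$. If $r>2$ and $q<2$, choose $s=r$.

It remains to treat $r>2$ and $q\ge2$. Since $P_q\preceq P_\infty$, we may take $q=\infty$. Apply Theorem 2 to a Kashin subspace $X\subset\mathbb R^{2d}$ with the norm $\|\cdot\|_r$. By (c), $P'_r$ has capacity at least $k$.

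If $P_\infty$ were 2-exact, then after scaling some columns $b_l\in X$ would induce a norm $p$ with $\|x\|_r\le p(x)\le2\|x\|_r$. For every $f\in\mathbb R^{2d}$,

$$\max_{p(x)\le1}\langle f,x\rangle=\sum_l|\langle f,b_l\rangle|.$$

The left side is at most $1$ for each coordinate vector $f$. Hence $\sum_l\|b_l\|_1\le2d$, and so $\sum_l\|b_l\|_2\le2\sqrt d/c_0$.

Let $g$ be a standard Gaussian vector in $X$, and put $s=\min(r,4)$. Its coordinates have variance at most $1$, so $(\mathbb E\|g\|_r^2)^{1/2}\le(6d)^{1/s}$. By Cauchy–Schwarz,

$$d=\mathbb E\|g\|_2^2\le2\sum_l\mathbb E\big[\|g\|_r\,|\langle g,b_l\rangle|\big]\le\frac4{c_0}(6d)^{1/s}\sqrt d .$$

Since $s>2$, this fails for large $d$. ∎

### 5.3. A Gap at Linear Sparsity

We prove Theorem 3. The dictionary will be $[\,I-M,\ -(I+M)\,]$ for a matrix $M$ that is small in $\ell_q$, but spreads $\ell_1$ mass out of every small set of blocks. We build $M$ on a tree. The recursive notion of a bad node is borrowed from fault-tolerant computation [1, 9].

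**Parameters.** Put $\sigma=\min(1/q,1/q^*)$, and let $K$ be a power of $4$ with $K^\sigma\ge2^{11}$. Set $\rho=K^{-9}$ and $L=\lceil\log_2n\rceil$. For $1\le j\le L$, set

$$r_j=K^j,\qquad m_j=8\cdot2^j,\qquad g_j=8\cdot4^j,\qquad\Delta_j=g_jr_j,\qquad N_j=\Delta_1\cdots\Delta_j,$$

with $N_0=1$. Note that $g_j\le32^j\le r_j/2$ and $\Delta_j\le K^{2j}$.

For $r$ a power of $4$, there are $r/2$ Hadamard matrices of order $r$ such that columns of different matrices have inner product $\pm\sqrt r$ [3]. Take $g_j$ of them, of order $r_j$, and form

$$W_j=r_j^{-1}[H_1\ \cdots\ H_{g_j}]\in\mathbb R^{r_j\times\Delta_j}.$$

Each $H_l^\top/r_j$ has norm $1$ on $\ell_1$ and $\ell_\infty$, and norm $r_j^{-1/2}$ on $\ell_2$. Riesz–Thorin interpolation gives

$$\|W_j^\top\|_{q\to q}\le g_jr_j^{-\sigma}\le64^{-j}.\tag{5}$$

**A labeled tree.** Take a tree with leaves at level $0$ and root at level $L$, in which each level-$j$ node has $\Delta_j$ children. For $j\ge1$, each level-$j$ node owns $m_j$ *packets*, which are $r_j\times N_{j-1}$ arrays of *slots*. Level $j$ has $2^{-j}N_L$ slots, so the tree has fewer slots than leaves.

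Label all leaves and packets independently and uniformly in $\mathbb Z_n$. Slots inherit the label of their packet. Fix $\Lambda\subset\mathbb Z_n$ with $|\Lambda|\le\rho n$. Call a leaf *bad* if its label is in $\Lambda$. Call a level-$j$ node *bad* if it has at least two bad children, or if at least $m_j/8$ of its packets have labels in $\Lambda$. All other nodes are *good*.

The probability $\beta_j$ that a level-$j$ node is bad satisfies

$$\beta_0\le\rho,\qquad\beta_j\le\tfrac12\Delta_j^2\beta_{j-1}^2+(256\rho)^{2^j}.$$

By induction, $\beta_j\le K^{-4j-8}2^{-2^j}$. Indeed, the first term is at most half of this bound because $\Delta_j\le K^{2j}$. So is the second, because $256\rho\le K^{-8}/2$ and $8\cdot2^j\ge4j+9$.

Thus $\beta_L<2^{-n}$. By a union bound, we can fix a labeling whose root is good for every such $\Lambda$. Every cyclic shift of the labels has the same property.

**The dictionary.** Form a forest with two halves, each consisting of the $n$ shifts of the labeled tree. In each half, every label occurs on exactly $N_L$ leaves and on fewer than $N_L$ slots. We can therefore identify the slots of each half with distinct leaves of the other half, preserving labels.

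Index the coordinates of $\mathbb R^D$ by the leaves of the forest, and let $C_i$ be the set of leaves with label $i$. Then $|C_i|=2N_L\le2K^{L(L+1)}=n^{O(\log n)}$.

For $u\in\mathbb R^D$ and a node $v$, let $u_v$ denote the entries of $u$ below $v$. At level $j\ge1$, arrange them as a $\Delta_j\times N_{j-1}$ matrix with one row per child, and put $y_v=W_ju_v$. Define $Mu$ by writing $(16^j/m_j)\,y_v$ into every packet of every such $v$, and zero into the remaining coordinates.

The matrix $M$ has zero diagonal and columns of equal Euclidean length. So the columns of

$$B=[\,I-M,\ -(I+M)\,]$$

have equal length, and one common scaling normalizes them. Let the blocks $(i,+)$ and $(i,-)$ be the columns indexed by $C_i$ in the first and second matrix. We have

$$\ker B=\{(u+Mu,\ u-Mu):u\in\mathbb R^D\}.\tag{6}$$

**Success of $P_1$.** We use entrywise $\ell_1$ norms. For a level-$j$ node $v$ with child $w$,

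$$\|y_v\|_1\le\|u_v\|_1,\qquad\|u_w\|_1\le\|y_v\|_1+r_j^{-1/2}\|u_v\|_1.\tag{7}$$

The first inequality holds because the columns of $W_j$ have unit $\ell_1$ norm. For the second, multiply $y_v$ on the left by the transposed Hadamard column belonging to $w$. The result has $\ell_1$ norm at most $\|y_v\|_1$. It equals row $w$ of $u_v$ plus the other rows with coefficients of size at most $r_j^{-1/2}$.

Fix $\Lambda$ with $|\Lambda|\le\rho n$. Let $U_j$ be the sum of $\|u_v\|_1$ over bad nodes at level $j$, and $Y_j$ the sum of $\|y_v\|_1$ over all nodes at level $j$. Then $U_L=0$ and $\|Mu\|_1=\sum_j16^jY_j$. A good node has at most one bad child, so (7) gives

$$U_{j-1}\le U_j+Y_j+r_j^{-1/2}\|u\|_1 .$$

Iterating, and using $\sum_{j\ge1}16^jr_j^{-1/2}\le1$, we obtain

$$\sum_{j=0}^L16^jU_j\le\sum_{j=1}^L\frac{16^j}{15}\big(Y_j+r_j^{-1/2}\|u\|_1\big)\le\frac{\|Mu\|_1+\|u\|_1}{15}.$$

Write a subscript $\Lambda$ for restriction to coordinates with labels in $\Lambda$. A good node has less than an eighth of its packets there. For bad nodes, we use the first inequality of (7). Therefore

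$$\|u_\Lambda\|_1+\|(Mu)_\Lambda\|_1\le\sum_{j=0}^L16^jU_j+\frac18\|Mu\|_1\le\frac15\big(\|u\|_1+\|Mu\|_1\big).$$

For real $a,b$, we have $|a|+|b|\le|a+b|+|a-b|\le2(|a|+|b|)$. By (6), any $\lfloor\rho n\rfloor$ blocks thus carry at most $2/5$ of the $\ell_1$ norm of a vector in $\ker B$. Since $\rho n\ge2$, the blocks have independent columns and disjoint ranges. By Lemma 1, $P_1$ is $\lfloor\rho n\rfloor$-exact.

**Failure of $P_q$ and $P'_q$.** Every norm $p$ induced by either program satisfies

$$\sum_w p\Big(\sum_\tau W_{\tau w}x_\tau\Big)^q\le\|W^\top\|_{q\to q}^q\sum_\tau p(x_\tau)^q\tag{8}$$

for all matrices $W$ and vectors $x_\tau$. For $P'_q$, apply the scalar inequality to each feature coordinate. For $P_q$, apply it to each coordinate of minimum-norm coefficient vectors of the $x_\tau$.

Suppose that some design induces 2-exact norms. Pull them back through the blocks of $B$ to norms $p_{i,\pm}$ on $\mathbb R^{C_i}$, and put $\nu_i=(p_{i,+}^q+p_{i,-}^q)^{1/q}$. This norm also satisfies (8), and $\nu_i\le p_{i,+}+p_{i,-}\le2\nu_i$. For a leaf $a\in C_i$ with coordinate vector $e_a$, put $\alpha_a=\nu_i(e_a)>0$.

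Let $v$ be the level-$j$ ancestor of $a$, and let $(w,b)$ be the position of $a$ in $u_v$. Consider the vector that holds column $w$ of $W_j$ in column $b$ of the $s$-th packet of $v$, and is zero elsewhere. It is supported in a single $C_l$. Denote its $\nu_l$-norm by $\zeta_{j,s}(a)$.

Apply (2) to (6) with $u=e_a$ and $T=\{(i,+),(i,-)\}$. By the triangle inequality,

$$\alpha_a\le2\sum_{l\in\mathbb Z_n}\nu_l\big((Me_a)_{C_l}\big)\le2\sum_{j=1}^L\frac{16^j}{m_j}\sum_{s=1}^{m_j}\zeta_{j,s}(a).\tag{9}$$

Fix $j$ and $s$. For each pair $(v,b)$, apply (8) with $W=W_j$ to the coordinate vectors of the slots in that packet column. Different pairs use different slots. Summing over them and using (5) gives $\|\zeta_{j,s}\|_q\le64^{-j}\|\alpha\|_q$. Taking $\ell_q$ norms over $a$ in (9), we find

$$\|\alpha\|_q\le2\sum_{j\ge1}4^{-j}\|\alpha\|_q=\tfrac23\|\alpha\|_q,$$

which is impossible. ∎

## 6. Conclusions

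We determined when one structured sparse relaxation can replace another after redesigning the data and features. SRC can match every sum of block norms, but may need arbitrarily many samples to do so. Euclidean block norms can fail on two blocks where SRC recovers a constant fraction of them.

These statements concern noiseless recovery of all signals on worst-case arrangements, and do not predict average accuracy on face images. The dominance relations for $P_q$ allow the training vectors to be rescaled, while the impossibility statements hold with or without normalization. The constant in Theorem 3 is very small ($\rho=2^{-198}$ for $q=2$). We leave open its best value, and whether blocks of polynomial dimension suffice.
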